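# The Weight Gram Matrix Suffices for Feature Learning Under Noisy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Is the weight Gram matrix $W^\top W$ enough to drive feature learning? Cha, Beaglehole, Radhakrishnan and Lee tested this with a *whitened update*, which keeps only the part of each step that changes the Gram matrix. We analyze that update in continuous time, for nonlinear networks of any depth and for arbitrary data. Without noise, it almost surely misses every nondegenerate full-rank local minimum. With Langevin noise and non-expanding layers, it converges to exactly the same distribution over networks as ordinary noisy training. Our main theorem compares the speeds. If each layer has at least two more inputs than outputs and the loss is Lipschitz, whitening increases the autocorrelation time of every observable by at most an explicit factor, up to a small additive term. No convexity, smoothness or isoperimetric assumption is needed. For layers that narrow by a fixed proportion, the factor is independent of width in the feature learning scaling, and its dependence on the noise level is optimal. The same factor controls training from a random initialization.

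## 1 Introduction

Several accounts of feature learning give a central role to the weight Gram matrix. The Neural Feature Ansatz relates it to gradients of the predictor [2]. Gaussian rainbow networks and Deep Recursive Feature Machines build entire models from one such matrix per layer [3, 4]. Yet $W^\top W$ does not determine the neurons of a layer, and networks whose neurons specialize can provably outperform methods that learn a single metric [5].

Cha et al. [1] pose a dynamical version of the question. Imagine an optimizer that is told only what the next Gram matrix of each layer should be, and that moves to the nearest weights having that Gram matrix. In their experiments this *whitened update* performs about as well as gradient descent. However, it discards $m(m-1)/2$ directions of a layer with $m$ neurons, and the loss depends on those directions. Can it learn what ordinary training learns, and how much longer does it take?

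An elementary identity suggests how the missing directions might return. Each move $W\mapsto We^{\epsilon S}$ with $S$ symmetric is a whitened step, and four of them give

$$
We^{\epsilon S}e^{\epsilon S'}e^{-\epsilon S}e^{-\epsilon S'}=W+\epsilon^2\,W(SS'-S'S)+O(\epsilon^3). \tag{1}
$$

Small loops therefore produce motions that no single step can. Noise traces such loops constantly. But the effect is of second order, and the number of missing directions grows quadratically with width, so one might expect a slowdown that grows with the network. We show that it need not grow:

- **Section 2:** Without noise, whitened gradient flow almost surely fails to reach nondegenerate full-rank minima.
- **Section 3:** With noise, whitened and ordinary training have the same limiting distribution.
- **Section 4:** Our main result compares the two dynamics observable by observable, for an arbitrary Lipschitz loss. We derive a guarantee from random initialization and prove a matching lower bound.
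- **Section 5:** For narrowing deep networks in the feature learning scaling, the cost of whitening is independent of width. For two-layer mean-field networks we obtain global convergence in width-independent time.

## 2 Whitened Update as a Test

**Settings.** The parameters are $\theta=(W_1,\dots,W_L,\beta)\in\mathbb R^p$. The matrices $W_l\in\mathbb R^{m_l\times d_l}$ are whitened, and $2\le m_l\le d_l$. The vector $\beta$, which may be empty, holds any parameters that are trained normally, such as biases. The objective is

$$U(\theta)=\mathcal L(\theta)+\tfrac\lambda2|\theta|^2,\qquad\lambda>0,$$

where $|\cdot|$ is the Euclidean or Frobenius norm. Let $\Theta$ be the open set on which every $W_l$ has full row rank. The letters $c,C$ denote positive absolute constants.

**Definition 1** ([1]). Given a proposed step $W\to W'$, the **whitened update** is

$$W^+=\arg\min\{|Z-W| : Z^\top Z=W'^\top W'\}.$$

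At a matrix of full row rank, the directions that preserve $W^\top W$ are the *rotations* $\Omega W$ with $\Omega^\top=-\Omega$. Their orthogonal complement consists of the *horizontal* directions

$$\mathcal H_W=\{Z: ZW^\top\text{ is symmetric}\}=\{WS:S=S^\top\}.$$

Let $P=P(\theta)$ be the orthogonal projection onto $\mathcal H_{W_l}$ in each layer, acting as the identity on $\beta$. The whitened gradient is $P\nabla\mathcal L$. It depends on the data only through $W^\top\nabla_W\mathcal L+\nabla_W\mathcal L^\top W$, which is proportional to the leading term of the Virtual Covariance Shift of [1].

**Theorem 1.** *Let $\mathcal L$ be smooth. For almost every initialization, the flow $\dot\theta=-P\nabla U$ on $\Theta$ does not converge to any local minimum $\theta^*\in\Theta$ with $\nabla^2U(\theta^*)\succ0$.*

Each such minimum attracts an open set under ordinary gradient flow. Under the whitened flow it is one point on a manifold of equilibria of dimension $\sum_l\binom{m_l}2$. The proof is in Appendix B.1.

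## 3 Noise Restores the Discarded Rotations

We now apply Definition 1 to a noisy gradient step with learning rate $\gamma$ and temperature $T>0$:

$$\theta'=\theta-\gamma\nabla U(\theta)+\sqrt{2\gamma T}\,\xi,\qquad\xi\sim N(0,I). \tag{2}$$

The noise is whitened together with the gradient, so no rotation is injected.

**Proposition 1.** *Let $\theta^+$ be the whitened version of (2). If $U$ is differentiable at $\theta\in\Theta$, then for every bounded smooth $\varphi$,*

$$\lim_{\gamma\to0}\gamma^{-1}\mathbb E[\varphi(\theta^+)-\varphi(\theta)]=T\,e^{U/T}\operatorname{div}\big(e^{-U/T}P\nabla\varphi\big)(\theta).$$

From now on, $\mathcal L$ is any $G$-Lipschitz function. Let $\pi\propto e^{-U/T}$ be the Gibbs distribution, and set

$$\mathcal E(\varphi)=T\int|\nabla\varphi|^2d\pi,\qquad\mathcal E_P(\varphi)=T\int|P\nabla\varphi|^2d\pi.$$

**Definition 2.** Let $N$ and $N_P$ be the nonnegative self-adjoint operators on $L^2(\pi)$ associated with the closures of these forms on $C_c^\infty(\mathbb R^p)$. **Ordinary training** is the Markov semigroup $e^{-tN}$, and **whitened training** is $e^{-tN_P}$. We write $\mu_t$ for the law of whitened training started from $\mu_0=N(0,\frac T\lambda I)$.

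Ordinary training is the usual Langevin diffusion, and the generator of whitened training is the operator in Proposition 1. Square layers need one convention, because the whitened update preserves the sign of their determinant. If they are present, we let the test functions for $\mathcal E_P$ be a different element of $C_c^\infty(\mathbb R^p)$ on each component of $\Theta$. In all cases $\mathcal E_P$ is closable, since $P$ is smooth on an open set of full measure.

**Theorem 2.** *Suppose that each square $W_l$, if there is one, is a hidden layer of a fully connected network. Then $\mu_t\to\pi$ in total variation.*

Ordinary training also converges to $\pi$. The two procedures thus agree in the limit on the joint law of all neurons, features and predictions, and hence on the layer-wise Target Linearity profile of [1].

*Proof sketch.* A function that is constant along horizontal directions is also constant along the commutators in (1), so it is locally constant. Only the determinant signs remain, and permuting neurons shows that $\mu_0$ already gives them the correct distribution. The full proof is in Appendix B.3. ∎

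The assumption $m_l\le d_l$ reflects a real obstruction. A whitened step always makes $W^+W^\top$ symmetric. For an expanding layer of full column rank, this forces $W^+$ and $W$ to have the same column space.

## 4 Whitened Training Keeps Pace with Ordinary Training

Theorem 2 gives no rate. In this section we assume $d_l\ge m_l+2$ for every $l$, and define

$$\kappa_l=d_l+\frac{G^2}{\lambda T}+\log(1+L),\qquad\kappa=\min_l\kappa_l,\qquad A=C\max_l\Big(\frac{\kappa_l}{d_l-m_l-1}\Big)^2, \tag{3}$$

where $C$ is a sufficiently large absolute constant.

### 4.1 Autocorrelation Times and their Comparison

**Definition 3.** For a nonconstant observable $g\in L^2(\pi)$, the **autocorrelation time** is

$$\tau(g)=\int_0^\infty\operatorname{Corr}\big(g(\theta_0),g(\theta_t)\big)\,dt$$

under ordinary training with $\theta_0\sim\pi$. We write $\tau_P(g)$ for the same quantity under whitened training.

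**Theorem 3 (Main result).** *For every $G$-Lipschitz loss and every observable $g$,*

$$\tau(g)\;\le\;\tau_P(g)\;\le\;A\Big(\tau(g)+\frac1{\lambda\kappa}\Big).$$

The supremum of $\tau(g)$ over $g$ is the inverse spectral gap, so the same comparison holds for relaxation times. The theorem is stronger than a comparison of gaps. A network may take exponentially long to move between wells while its predictions equilibrate quickly. Those predictions then equilibrate quickly under whitening too.

*Proof sketch.* For centered $g$, the quantity $\tau(g)\operatorname{Var}(g)$ is the least energy of a vector field $v$ with $-\operatorname{div}(\pi v)=\pi g$. For $\tau_P(g)$, the field must also be horizontal.

In a layer $W$, the obstruction is the antisymmetric part $J$ of $vW^\top$. Let $\Pi$ project onto $\ker W$. The tensor $J_{ij}\Pi_{ab}/(d-m)$ is antisymmetric in the pairs $(i,a)$ and $(j,b)$. Its weighted divergence can therefore be added to $v$ without changing $\operatorname{div}(\pi v)$, and this addition cancels $J$ exactly.

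The correction is spread over the $d-m$ directions of the kernel, which compensates for the growth of $W$ with width. A Hardy inequality controls it near singular matrices. The full proof is in Appendix B.4. ∎

### 4.2 Training Dynamics from Initialization

Ordinary training decreases the free energy $\mathcal F(\nu)=\int U\,d\nu+T\int\nu\log\nu$, whose minimizer is $\pi$. The squared norm of its Wasserstein gradient is

$$\mathcal I(\nu)=\int|\nabla U+T\nabla\log\nu|^2\,d\nu.$$

This is the standard measure of stationarity for nonconvex Langevin dynamics [6]. It includes the rotations that whitened training never sees.

**Theorem 4.** *There are probability distributions $\nu_t$ such that*

$$\int_0^\infty\Big[\mathcal I(\nu_t)+G^2\,\mathrm{TV}(\mu_t,\nu_t)^2\Big]dt\;\le\;A\,\frac{G^2}{2\lambda}.$$

The standard bound for ordinary training is the same inequality with $A=1$ and $\nu_t$ equal to its own law. So at most times up to $t$, whitened training is close to a distribution whose *full* squared gradient is $O(AG^2/\lambda t)$. The spurious equilibria of Theorem 1 cannot hold it for long.

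Any log-Sobolev inequality $\mathcal F(\nu)-\mathcal F(\pi)\le\mathcal I(\nu)/2\alpha$ for the ordinary problem now gives a global guarantee: the average of $\mathcal F(\nu_s)-\mathcal F(\pi)$ over $[0,t]$ is at most $AG^2/(4\alpha\lambda t)$. Theorem 4 is proved in Appendix B.5.

### 4.3 Sharpness

**Proposition 2.** *Let $L=1$, $2\le m\le d/2$ and $T\le G^2/(\lambda d)$. There are a $G$-Lipschitz function $\mathcal L$ and an observable $g$ with*

$$\tau_P(g)\ge c\Big(\frac{G^2}{\lambda Td}\Big)^2\Big(\tau(g)+\frac1{\lambda\kappa}\Big).$$

For these shapes, the best factor in Theorem 3 is therefore of order $(1+G^2/(\lambda Td))^2$. It is bounded above the temperature $G^2/(\lambda d)$ and grows like $T^{-2}$ below it. In particular, wider layers need less noise.

## 5 Link to Feature Learning Regimes

**Deep Networks.** Consider a depth-$L$ network with a 1-Lipschitz activation that vanishes at zero, such as ReLU. Suppose the inputs have norm at most one and the loss is 1-Lipschitz in the output. Let the forward pass use $W_l/\max(1,\|W_l\|_{\rm op}/R)$, a cap that is inactive when $\|W_l\|_{\rm op}\le R$. The cap is 2-Lipschitz in operator norm. Replacing one layer at a time then shows that $G=2\sqrt L\,R^{L-1}$ works for every width and every dataset.

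Fix $L$, let all $d_l$ be comparable to $d$, and suppose $m_l\le(1-\epsilon)d_l$. Choose $T=\lambda/d$, so that $\mu_0$ has entries of variance $1/d$. The loss can then move each matrix by an amount comparable to its initial operator norm, as in the spectral condition for feature learning [7]. Equation (3) gives

$$A=O\big((1+G^2/\lambda^2)^2\big),$$

with a constant depending only on $\epsilon$, $L$ and the ratios between widths. **The cost of whitening is independent of the width, the sample size and the data.**

The theorems also apply to flattened convolution kernels. A $3\times3$ layer with equally many input and output channels has $d_l=9m_l$.

**Global Convergence with Two Layers.** Let $f_W(x)=\frac1m\sum_{i=1}^m\sigma(\sqrt m\,w_i^\top x)$, where the $w_i$ are the rows of $W$. Assume that $|x|,|y|,|\sigma|\le1$ and that $\sigma$ is 1-Lipschitz. Take $\mathcal L=\frac12\mathbb E(f_W(x)-y)^2$ and $T=T_0/m$.

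The mean-field optimum is $f_*(x)=\int\sigma(z^\top x)\,d\mu_*(z)$, where $\mu_*$ is the unique minimizer [8, 9] of

$$\tfrac12\mathbb E\Big(\int\sigma(z^\top x)\,d\mu(z)-y\Big)^2+T_0\,\mathrm{KL}\big(\mu\,\big\|\,N(0,\tfrac{T_0}\lambda I)\big).$$

**Proposition 3.** *If $2\le m\le d/2$, whitened training satisfies*

$$\frac1t\int_0^t\mathbb E\,\|f_{W_s}-f_*\|_{L^2}^2\,ds\le\frac6m+\frac K{\sqrt t},$$

*where $K$ depends only on $\lambda$ and $T_0$.*

## 6 Related Work & Discussion

**Related Work.** The whitened update and the question of its sufficiency come from [1], where the evidence is experimental. Its geometry is that of Uhlmann's parallel transport [10], and the fact that horizontal loops generate rotations goes back to Guichardet [11].

Horizontal gradient flows are known to have extra equilibria [12, 13], and noise is known to spread along commutators [14]. Theorems 1 and 2 apply these principles to the whitened update. Menon, Stromme and Vacher [15] study Langevin dynamics with noise projected away from the orbits of a symmetry of the loss. The rotations considered here are not symmetries.

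The new contribution is the quantitative comparison in Section 4. General hypoelliptic estimates do not track dimension. The dimension-free estimates that we know of use curvature conditions or product structure [16, 17], which a network loss does not supply. Correcting a field by a boundary term to make it horizontal is an idea familiar from Rumin's complex [18]. What we add is an explicit correction for the Gram geometry, with estimates that are uniform over widths and Lipschitz potentials.

**The Gram Matrix and its Path.** Our results are compatible with separations such as [5]. A method that retains only the current Gram matrix has lost the orientation of the neurons. Whitened training determines that orientation from the initial weights and the whole path of Gram matrices, and the path carries enough information to learn it.

## References

[1] T. Cha, D. Beaglehole, A. Radhakrishnan, D. Lee. The weight Gram matrix captures sequential feature linearization in deep networks. arXiv:2605.06258, 2026.

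[2] A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.

[3] F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. *JMLR*, 2024.

[4] D. Beaglehole, P. Súkeník, M. Mondelli, M. Belkin. Average gradient outer product as a mechanism for deep neural collapse. *NeurIPS*, 2024.

[5] A. Abedsoltan, E. Boix-Adsera, F. Kalogiannis, M. Belkin. Revenge of monosemanticity: neuron specialization as a new form of feature learning in MLPs. arXiv:2608.24007, 2026.

[6] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

[7] G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

[8] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

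[9] K. Hu, Z. Ren, D. Šiška, Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

[10] A. Uhlmann. Parallel transport and "quantum holonomy" along density operators. *Rep. Math. Phys.*, 1986.

[11] A. Guichardet. On rotation and vibration motions of molecules. *Ann. Inst. H. Poincaré Phys. Théor.*, 1984.

[12] S. T. Dinh, K. Kurdyka, P. Orro. Gradient horizontal de fonctions polynomiales. *Ann. Inst. Fourier*, 2009.

[13] K. Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164, 2026.

[14] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 1967.

[15] G. Menon, A. Stromme, A. Vacher. On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257, 2026.

[16] F. Baudoin, N. Garofalo. Curvature-dimension inequalities and Ricci lower bounds for sub-Riemannian manifolds with transverse symmetries. *J. Eur. Math. Soc.*, 2017.

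[17] F. Baudoin, M. Gordina, R. Sarkar. Dimension-independent functional inequalities by tensorization and projection arguments. arXiv:2403.18799, 2024.

[18] M. Rumin. Formes différentielles sur les variétés de contact. *J. Differential Geom.*, 1994.

[19] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[21] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.

## Appendix A. Limitations

**On the Dynamics.** We work in continuous time, with weight decay and isotropic noise. Proposition 1 identifies the generator, but we give no discretization bound and do not treat minibatch noise or momentum. Theorem 1 concerns nondegenerate minima, so it does not conflict with successful experiments on overparameterized networks.

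**On Layer Shapes.** Equal-width layers are covered by Theorem 2, but we prove no rate for them. Theorem 3 fails as stated for a square layer, since the sign of its determinant never decorrelates. We do not settle the case $d_l=m_l+1$, or the best dependence on $d_l-m_l$ when this difference is small. Any layer can be brought under Theorem 3 by appending input coordinates that are always zero. This leaves the network and its ordinary training unchanged, but it changes the whitened update.

**On the Loss.** The global Lipschitz assumption is the reason for the spectral cap in Section 5. Proposition 2 shows sharpness among Lipschitz functions, rather than among losses of a particular architecture.

## Appendix B. Proofs

### B.1 Proof for Theorem 1

Fix such a minimum, and put $H=\nabla^2U(\theta^*)$ and $P_*=P(\theta^*)$. Define

$$x=P_*P(\theta)\nabla U(\theta),\qquad y=(I-P_*)(\theta-\theta^*).$$

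The derivative of $(x,y)$ at $\theta^*$ is $(P_*H,I-P_*)$. A vector $z$ in its kernel satisfies $z^\top Hz=0$, so $z=0$. Thus $(x,y)$ are local coordinates.

Write $r=|\theta-\theta^*|$. Since $P\nabla U-x=(P-P_*)P\nabla U$, we have $P\nabla U=x+O(r|x|)$. The flow becomes

$$\dot x=-P_*Hx+O(r|x|),\qquad\dot y=O(r|x|).$$

On a trajectory converging to $\theta^*$, the norm $|x|$ eventually decays exponentially, and so does $y(t)=-\int_t^\infty\dot y$.

The linearization has $\operatorname{rank}P_*$ negative eigenvalues, and the rest are zero. By the strong stable manifold theorem, every exponentially convergent trajectory eventually lies in a fixed local manifold of dimension $\operatorname{rank}P_*<p$. The basin of $\theta^*$ is contained in the preimages of this null set under the integer-time flow maps. These maps are diffeomorphisms onto their images, so the basin is null. Finally, nondegenerate minima are isolated and hence countable. ∎

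### B.2 Proof for Proposition 1

Fix a layer $W$, and let $\Phi(Z)$ be the whitened update for the proposal $W+Z$. Then $\Phi(Z)=Q(W+Z)$, where the orthogonal matrix $Q$ makes $\Phi(Z)W^\top$ positive semidefinite.

Near $Z=0$, the polar decomposition shows that $\Phi$ is smooth. It takes values in $\mathcal H_W$, equals $W+Z$ for $Z\in\mathcal H_W$, and is unchanged when the proposal is rotated. Hence $D\Phi(0)=P$, and $\Delta\Phi(0)\in\mathcal H_W$.

Assemble the layers into one map $\Phi$. By Taylor expansion, the limit in the statement equals

$$-P\nabla U\cdot\nabla\varphi+T\operatorname{tr}(P\nabla^2\varphi)+T\,\Delta\Phi(0)\cdot\nabla\varphi.$$

It remains to show that $\Delta\Phi(0)=\operatorname{div}P$ in each layer.

For antisymmetric $\Omega$ we have $0=\operatorname{div}(P(\Omega W))=\operatorname{div}P\cdot\Omega W$. The remaining term of the product rule is the trace of a symmetric operator times an antisymmetric one, and it vanishes. So $\operatorname{div}P\in\mathcal H_W$.

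Now take $\psi(W)=\operatorname{tr}(SW^\top W)$ with $S$ symmetric. Since $\psi(\Phi(Z))=\psi(W+Z)$ and $P\nabla\psi=\nabla\psi$,

$$\operatorname{tr}(P\nabla^2\psi)+\Delta\Phi(0)\cdot\nabla\psi=\Delta\psi=\operatorname{tr}(P\nabla^2\psi)+\operatorname{div}P\cdot\nabla\psi.$$

The gradients $\nabla\psi=2WS$ span $\mathcal H_W$, so the two vectors agree. ∎

### B.3 Proof for Theorem 2

Since $\mathcal L$ is Lipschitz, $p_0=d\mu_0/d\pi$ belongs to $L^2(\pi)$. By the spectral theorem, $e^{-tN_P}p_0$ converges in $L^2(\pi)$ to the projection of $p_0$ onto $\ker N_P$.

Let $\varphi\in\ker N_P$. On $\Theta$, its distributional derivatives vanish along $\beta$ and along every field $W_lS$ with $S$ symmetric. They therefore vanish along the commutators $W_l(SS'-S'S)$. Symmetric matrices and their commutators span all $d_l\times d_l$ matrices, and $W_l$ has full row rank, so $\nabla\varphi=0$ on $\Theta$. Conversely, indicators of components of $\Theta$ have zero energy. The limiting density on a component $D$ is thus $\mu_0(D)/\pi(D)$.

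The components are indexed by the determinant signs of the square layers. Exchanging two neurons of a square hidden layer, together with their biases and outgoing weights, preserves $\mu_0$ and $\pi$. It flips the sign of that layer and leaves earlier layers unchanged. Proceeding from the first layer to the last, these symmetries take any component to any other. Hence $\mu_0(D)=\pi(D)$ for every $D$. ∎

### B.4 Proof for Theorem 3

**Normalization.** In B.4–B.6 we measure weights in units of $\sqrt{T/\lambda}$ and time in units of $1/\lambda$. The projection $P$ is unchanged, and we may take $T=\lambda=1$. Now $\mu_0$ is standard Gaussian and $\pi=e^{-V}\mu_0$, where $V$ is $\Lambda$-Lipschitz and $\Lambda^2$ is the original value of $G^2/(\lambda T)$.

Write $\|\cdot\|$ for the $L^2(\mu_0)$ norm and $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. Define

$$[g]=\sup\{\langle g,\varphi\rangle_\pi:\varphi\in C_c^\infty,\ \mathcal E(\varphi)\le1\},$$

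and define $[g]_P$ in the same way using $\mathcal E_P$. For centered $g$, the spectral theorem gives $[g]^2=\tau(g)\|g\|_\pi^2$ and $[g]_P^2=\tau_P(g)\|g\|_\pi^2$. Since $\mathcal E_P\le\mathcal E$, we have $[g]\le[g]_P$. It remains to prove the following.

**Statement.** *For every $g\in L^2(\pi)$,*

$$[g]_P^2\le A\big([g]^2+\kappa^{-1}\|g\|_\pi^2\big). \tag{4}$$

We need three Gaussian estimates. For a vector field $w$, put $\delta w=\theta\cdot w-\operatorname{div}w$ and $\operatorname{curl}w=(\partial_iw_j-\partial_jw_i)_{i<j}$. The first lemma is classical.

**Lemma 1.** *A field $w\in L^2(\mu_0)$ lies in $H^1(\mu_0)$ if and only if $\delta w$ and $\operatorname{curl}w$ lie in $L^2(\mu_0)$. In that case,*

$$\|\delta w\|^2+\|\operatorname{curl}w\|^2=\|w\|^2+\|\nabla w\|^2.$$

*Proof.* For smooth compactly supported fields, two integrations by parts give $\|\delta w\|^2=\|w\|^2+\int\sum_{i,j}\partial_iw_j\,\partial_jw_i\,d\mu_0$. This is the stated identity. Multiplying by cutoffs $\chi(\theta/k)$ and mollifying shows that such fields are dense for the norm on either side. ∎

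The second lemma controls large singular values using only horizontal derivatives. Define the 1-Lipschitz function

$$\rho(\theta)=\max_l\big(\|W_l\|_{\rm op}-2\sqrt{d_l}\big)_+.$$

**Lemma 2.** *For $\phi\in H^1(\mu_0)$,*

$$\|\rho\phi\|^2\le8\|P\nabla\phi\|^2+4\log(1+L)\|\phi\|^2.$$

*Proof.* A standard Gaussian $m\times d$ matrix has operator norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [20]. Hence $\mu_0(\rho>t)\le Le^{-t^2/2}$, which gives $\int e^{\rho^2/4}d\mu_0\le1+L$. The entropy inequality and the Gaussian log-Sobolev inequality [19] yield

$$\tfrac14\|\rho\phi\|^2\le\operatorname{Ent}_{\mu_0}(\phi^2)+\log(1+L)\|\phi\|^2\le2\|\nabla\phi\|^2+\log(1+L)\|\phi\|^2.$$

Apply this to $\bar\phi(\theta)=\big(\int\phi(Q\theta)^2dQ\big)^{1/2}$, where $Q$ is uniform on $\prod_lO(m_l)$ and acts on the left of each layer. Both $\rho$ and $\mu_0$ are invariant, so $\|\bar\phi\|=\|\phi\|$ and $\|\rho\bar\phi\|=\|\rho\phi\|$. The invariant function $\bar\phi$ has a horizontal gradient, and $P(Q\theta)Q=QP(\theta)$. Cauchy–Schwarz therefore gives $\|\nabla\bar\phi\|=\|P\nabla\bar\phi\|\le\|P\nabla\phi\|$. ∎

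The third lemma controls small singular values.

**Lemma 3.** *Let $W\in\mathbb R^{m\times d}$ be one layer, let $s$ be its smallest singular value, and let $n=d-m-1\ge1$. For $\phi\in H^1(\mu_0)$,*

$$\|\phi/s\|\le\frac Cn\big(\|\nabla_W\phi\|+\sqrt d\,\|\phi\|\big).$$

*Proof.* On matrices of full row rank, define

$$F_k(W)=\int_{S^{m-1}}|W^\top u|^{-k}\,du,$$

where $du$ is the uniform probability measure. Take $k=m-1+n/2$, so that $0<k\le d$ and $d-2-k=n/2$. Differentiating under the integral gives

$$-\Delta F_k=\tfrac{kn}2F_{k+2},\qquad W\cdot\nabla F_k=-kF_k.$$

Put $\Sigma=WW^\top$ and $q=(k-m)/2=(n-2)/4$. The substitution $u=\Sigma^{-1/2}\omega/|\Sigma^{-1/2}\omega|$ has Jacobian $(\det\Sigma)^{-1/2}|\Sigma^{-1/2}\omega|^{-m}$. It gives

$$F_k=(\det\Sigma)^{-1/2}\int(\omega^\top\Sigma^{-1}\omega)^q\,d\omega,$$

and the same formula with $q+1$ for $F_{k+2}$. Let $z\sim N(0,I_m)$ and $\zeta=z^\top\Sigma^{-1}z$. Since $\mathbb E|z|^{2q+2}=k\,\mathbb E|z|^{2q}$,

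$$\frac{kF_{k+2}}{F_k}=\frac{\mathbb E\zeta^{q+1}}{\mathbb E\zeta^q}.$$

In a suitable basis, $\zeta\ge z_1^2/s^2$. If $n\ge2$, then $q\ge0$, and Hölder's inequality bounds this ratio below by

$$(\mathbb E\zeta^{q+1})^{1/(q+1)}\ge s^{-2}(\mathbb E|z_1|^{2q+2})^{1/(q+1)}\ge cn/s^2.$$

If $n=1$, then $q=-1/4$, and the ratio is at least $s^{-2}\,\mathbb E|z_1|^{3/2}/\mathbb E|z_1|^{-1/2}$. In both cases, $-\Delta F_k/F_k\ge cn^2/s^2$.

For smooth $\phi$ with compact support in the full-rank set, integration by parts now gives

$$0\le\|\nabla_W\phi-\phi\nabla\log F_k\|^2=\|\nabla_W\phi\|^2-\int\phi^2\,\frac{-\Delta F_k+W\cdot\nabla F_k}{F_k}\,d\mu_0.$$

Thus $cn^2\|\phi/s\|^2\le\|\nabla_W\phi\|^2+d\|\phi\|^2$. The rank-deficient matrices form a finite union of submanifolds of codimension at least three, so they have zero $H^1$ capacity. Such $\phi$ are therefore dense in $H^1(\mu_0)$, and Fatou's lemma completes the proof. ∎

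We now prove (4). We may assume $[g]<\infty$. In Steps 1–3 we also assume that

$$B:=[g]+\kappa^{-1/2}\|g\|_\pi+\kappa^{-1}\|\rho g\|_\pi<\infty.$$

**Step 1: The optimal unrestricted field.** By the Riesz representation theorem, there is a field $v$ in the $L^2(\pi)$ closure of gradients such that $\|v\|_\pi=[g]$ and

$$\langle g,\varphi\rangle_\pi=\int v\cdot\nabla\varphi\,d\pi\qquad(\varphi\in C_c^\infty). \tag{5}$$

In distributions, $\operatorname{curl}v=0$ and $\delta(e^{-V}v)=e^{-V}g$. Put $w=e^{-V/2}v$. For bounded Lipschitz $\omega\ge0$, the product rule gives

$$\delta(\omega w)=\omega e^{-V/2}g-\big(\nabla\omega+\tfrac12\omega\nabla V\big)\cdot w,\qquad|\operatorname{curl}(\omega w)|\le\big(|\nabla\omega|+\tfrac12\Lambda\omega\big)|w|.$$

Lemma 1 therefore yields

$$\|\omega\nabla w\|\le\|\omega g\|_\pi+\Lambda\|\omega w\|+3\operatorname{Lip}(\omega)\|w\|.$$

First take $\omega=1$. Next apply Lemma 2 to each coordinate of $w$. Finally take $\omega=\min(\rho,k)$ and let $k\to\infty$. Since $\kappa\ge\max(1,\Lambda^2,\log(1+L))$, we obtain

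$$\|w\|\le B,\qquad\|\nabla w\|+\|\rho w\|\le C\sqrt\kappa\,B,\qquad\|\rho\nabla w\|\le C\kappa B. \tag{6}$$

**Step 2: A correction that makes the field horizontal.** Fix a layer $W=W_l$ of size $m\times d$. Let $w_l$ be the corresponding block of $w$, and write $\partial_{jb}=\partial/\partial W_{jb}$. Set

$$\Sigma=WW^\top,\qquad\Pi=I-W^\top\Sigma^{-1}W,\qquad J=\tfrac12(w_lW^\top-Ww_l^\top).$$

Pointwise,

$$|J|\le(2\sqrt d+\rho)|w_l|,\qquad|\nabla J|\le(2\sqrt d+\rho)|\nabla w_l|+\sqrt m\,|w_l|, \tag{7}$$

so $J\in H^1(\mu_0)$ by (6). Identifying $\mu_0$ with its density, define a matrix field $Y_l$ on $\Theta$ by

$$e^{-V/2}\mu_0\,(Y_l)_{ia}=\frac1{d-m}\sum_{j,b}\partial_{jb}\big(e^{-V/2}\mu_0\,J_{ij}\Pi_{ab}\big). \tag{8}$$

The derivative of $\Pi$ in a direction $Z$ is $-\Pi Z^\top\Sigma^{-1}W-W^\top\Sigma^{-1}Z\Pi$. Using $W\Pi=0$ and $\operatorname{tr}\Pi=d-m$, we find

$$\sum_b\partial_{jb}\Pi_{ab}=-(d-m)(\Sigma^{-1}W)_{ja}.$$

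Expanding (8) thus gives

$$Y_l=-J\Sigma^{-1}W+\frac1{d-m}\big(D-\tfrac12J\nabla_WV\big)\Pi,\qquad D_{ib}=\sum_j(\partial_{jb}-W_{jb})J_{ij}. \tag{9}$$

In particular, $Y_lW^\top=-J$. So $(w_l+Y_l)W^\top$ is symmetric, which means that $w_l+Y_l$ is horizontal.

Moreover, for $\varphi\in C_c^\infty(\mathbb R^p)$,

$$\int e^{V/2}Y_l\cdot\nabla_W\varphi\,d\pi=-\frac1{d-m}\int e^{-V/2}\sum_{i,j,a,b}J_{ij}\Pi_{ab}\,\partial_{ia}\partial_{jb}\varphi\,d\mu_0=0. \tag{10}$$

The last sum vanishes because $J$ is antisymmetric and $\Pi$ is symmetric.

To justify the integration by parts, insert a cutoff $\chi(s/\epsilon)$ that vanishes for $s\le\epsilon$ and equals one for $s\ge2\epsilon$. As $s$ is 1-Lipschitz, the extra term is at most a constant depending on $\varphi$ and $V$ times $\int_{s\le2\epsilon}|J|/s\,d\mu_0$. This tends to zero by Lemma 3. The left side converges because $Y_l\in L^2(\mu_0)$, as we show next.

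**Step 3: The size of the correction.** Up to sign, $D_{ib}$ is the Gaussian divergence of the field $(J_{ij})_j$ in the variables of column $b$. Apply Lemma 1 in those variables and sum over $i$ and $b$. This gives

$$\|D\|^2\le d\|J\|^2+\|\nabla_WJ\|^2.$$

Also $|J\nabla_WV|\le\Lambda|J|$ and $|J\Sigma^{-1}W|\le|J|/s$. With $n_l=d_l-m_l-1$, equation (9) and Lemma 3 give

$$\|Y_l\|\le\frac C{n_l}\big(\|\nabla_WJ\|+\sqrt{\kappa_l}\,\|J\|\big).$$

By (7) and $\kappa\le\kappa_l$,

$$\|Y_l\|\le C\frac{\kappa_l}{n_l}\Big(\|w_l\|+\frac{\|\nabla w_l\|+\|\rho w_l\|}{\sqrt\kappa}+\frac{\|\rho\nabla w_l\|}\kappa\Big).$$

Let $Y=(Y_1,\dots,Y_L,0)$ and $M=\max_l\kappa_l/n_l\ge1$. Squaring, summing over layers and using (6) yields $\|Y\|\le CMB$.

The field $X=e^{V/2}(w+Y)$ satisfies $PX=X$. By (10), it can replace $v$ in (5). Hence $\langle g,\varphi\rangle_\pi=\int X\cdot P\nabla\varphi\,d\pi$, and

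$$[g]_P\le\|X\|_\pi\le CM\big([g]+\kappa^{-1/2}\|g\|_\pi+\kappa^{-1}\|\rho g\|_\pi\big). \tag{11}$$

**Step 4: Removing the weight.** For general $g$, write $g=g_1+g_2$, where $g_1$ is the spectral projection of $g$ for $N_P$ onto $[0,\kappa]$. Then

$$[g_2]\le[g_2]_P\le\kappa^{-1/2}\|g\|_\pi,\qquad[g_1]\le[g]+\kappa^{-1/2}\|g\|_\pi,\qquad\mathcal E_P(g_1)\le\kappa\|g\|_\pi^2.$$

Lemma 2 applied to $e^{-V/2}\varphi$ gives

$$\|\rho\varphi\|_\pi^2\le C\big(\mathcal E_P(\varphi)+\kappa\|\varphi\|_\pi^2\big).$$

By Fatou's lemma this extends to the domain of $\mathcal E_P$, so $\|\rho g_1\|_\pi\le C\sqrt\kappa\,\|g\|_\pi$. Apply (11) to $g_1$ and add the bound on $[g_2]_P$. The result is

$$[g]_P\le CM\big([g]+\kappa^{-1/2}\|g\|_\pi\big),$$

which proves (4). ∎

### B.5 Proof for Theorem 4

Let $p_t=d\mu_t/d\pi$, so that $p_0=e^V$. Gaussian concentration [19] gives

$$1=\int e^{-V}d\mu_0\le\exp\Big(-\int V\,d\mu_0+\Lambda^2/2\Big).$$

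Hence $\int p_0\log p_0\,d\pi=\int V\,d\mu_0\le\Lambda^2/2$.

For $\epsilon>0$, the time derivative of $\int(p_t+\epsilon)\log(p_t+\epsilon)\,d\pi$ is $-4\mathcal E_P(\sqrt{p_t+\epsilon})$. Integrate in time and let $\epsilon\to0$. Lower semicontinuity of the closed form gives

$$4\int_0^\infty\mathcal E_P(\sqrt{p_t})\,dt\le\Lambda^2/2. \tag{12}$$

Fix $t$ with $\mathcal E_P(\sqrt{p_t})<\infty$. Put

$$\varphi=\sqrt{p_t},\qquad u=\kappa(\kappa+N)^{-1}\varphi,\qquad g=Nu=\kappa(\varphi-u).$$

Then $[g]^2=\mathcal E(u)=\langle g,u\rangle_\pi$, so

$$S:=\mathcal E(u)+\kappa\|\varphi-u\|_\pi^2=[g]^2+\kappa^{-1}\|g\|_\pi^2=\langle g,\varphi\rangle_\pi.$$

By (4), $S\le[g]_P\,\mathcal E_P(\varphi)^{1/2}\le(AS\,\mathcal E_P(\varphi))^{1/2}$. Therefore $S\le A\,\mathcal E_P(\varphi)$.

The resolvent is a contraction, so $\eta=1-\|u\|_\pi^2\ge0$. Define the probability distribution $\nu_t=(u^2+\eta)\pi$. It satisfies

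$$\mathcal I(\nu_t)=4\mathcal E\big(\sqrt{u^2+\eta}\big)\le4\mathcal E(u),$$

and, because $\eta=\int(\varphi^2-u^2)\,d\pi$,

$$\mathrm{TV}(\mu_t,\nu_t)\le\int|\varphi^2-u^2|\,d\pi\le2\|\varphi-u\|_\pi.$$

Since $\Lambda^2\le\kappa$,

$$\mathcal I(\nu_t)+\Lambda^2\,\mathrm{TV}(\mu_t,\nu_t)^2\le4S\le4A\,\mathcal E_P(\sqrt{p_t}).$$

By (12), the time integral of the left side is at most $A\Lambda^2/2$. Returning to the original units multiplies the integrand by $\lambda T$ and time by $1/\lambda$. This gives the bound $AG^2/(2\lambda)$. ∎

### B.6 Proof for Proposition 2

Let $Z$ consist of the first two rows of $W$. Put $r=\Lambda/\sqrt8$, $Z^*=r[\,I_2\ \ 0\,]$ and $\xi=Z-Z^*$. Up to a normalizing constant, define

$$V(W)=\tfrac\Lambda2|\xi|-Z^*\cdot Z.$$

This function is $\Lambda$-Lipschitz. Under $\pi$, the vector $\xi\in\mathbb R^{2d}$ is independent of the other rows. Its density is proportional to $e^{-\psi(|\xi|)}$, where $\psi(s)=(s^2+\Lambda s)/2$.

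Take $g=W_{12}-W_{21}$, and let $a^2$ be the variance of one coordinate of $\xi$. Then $g$ is centered, $\|g\|_\pi^2=2a^2$ and $\mathbb E|\xi|^2=2da^2$.

Let $\Omega=e_1e_2^\top-e_2e_1^\top$. Padding $\xi$ with zero rows, we have $\Omega W=r\nabla g+\Omega\xi$. Since $P(\Omega W)=0$, it follows that $|P\nabla g|\le|\xi|/r$. Testing against $g$ itself gives

$$\tau_P(g)\ge\frac{\|g\|_\pi^2}{\mathcal E_P(g)}\ge\frac{r^2}d=\frac{\Lambda^2}{8d}.$$

For ordinary training, set

$$h(s)=e^{\psi(s)}\int_s^\infty te^{-\psi(t)}dt\le\frac{2s}\Lambda+\frac4{\Lambda^2}.$$

The field $h(|\xi|)\nabla g$ satisfies (5). Thus $[g]^2\le2\mathbb Eh^2$, and testing against $g$ gives $\mathbb Eh=a^2$. Multiplying the bound on $h$ by $h$ and applying Cauchy–Schwarz,

$$\mathbb Eh^2\le\frac{2a\sqrt{2d}}\Lambda(\mathbb Eh^2)^{1/2}+\frac{4a^2}{\Lambda^2}.$$

Hence $\mathbb Eh^2\le Cda^2/\Lambda^2$. It follows that $\tau(g)+1/\kappa\le Cd/\Lambda^2$, so the ratio in the statement is at least $c\Lambda^4/d^2$. ∎

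### B.7 Proof for Proposition 3

We use the original units. Here $G=2$ and $d-m-1\ge d/4$, so $A\le C(1+1/(\lambda T_0))^2$.

We first bound the prediction error by $\mathcal I$, following the conditional log-Sobolev argument of [21]. In this proof, norms and inner products of functions are taken in $L^2$ of the data distribution. Put

$$z_i=\sqrt m\,w_i,\qquad\psi_i=\sigma(z_i^\top\,\cdot)-f_*,\qquad e=f_W-f_*=\frac1m\sum_i\psi_i.$$

Then $\|\psi_i\|\le2$, and $\psi_i$ has mean zero when $z_i\sim\mu_*$.

The first-order condition for $\mu_*$ [9] is

$$\mu_*(z)\propto\exp\Big(-\frac{\langle f_*-y,\sigma(z^\top\cdot)\rangle+\lambda|z|^2/2}{T_0}\Big).$$

Expanding the squared loss around $f_*$ therefore shows that, in the variables $z_i$,

$$\pi\propto\mu_*^{\otimes m}\exp\big(-m\|e\|^2/2T_0\big).$$

Let $\nu$ satisfy $\mathcal I(\nu)<\infty$. Let $\nu^i$ and $\pi^i$ be the conditional laws of $z_i$ given the other neurons. With $e_i=e-\psi_i/m$, which does not depend on $z_i$,

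$$\pi^i=Z_i^{-1}\exp\Big(-\frac{\langle e_i,\psi_i\rangle}{T_0}-\frac{\|\psi_i\|^2}{2mT_0}\Big)\mu_*.$$

Jensen's inequality gives $\log Z_i\ge-2/(mT_0)$. Also $\sum_i\langle e_i,\psi_i\rangle\ge m\|e\|^2-4$. Since $\mathrm{KL}(\nu^i\|\mu_*)\ge0$,

$$\sum_i\mathbb E_\nu\,\mathrm{KL}(\nu^i\|\pi^i)\ge\frac{m\,\mathbb E_\nu\|e\|^2-6}{T_0}.$$

As a function of $z_i$, the quantity $\mathcal L/T$ has oscillation at most $4/T_0$. By the Holley–Stroock principle [19], such a perturbation multiplies the Gaussian log-Sobolev constant by at most $e^{4/T_0}$. Hence the same sum is at most

$$\frac{T_0e^{4/T_0}}{2\lambda}\int\Big|\nabla_z\log\frac{d\nu}{d\pi}\Big|^2d\nu=\frac{me^{4/T_0}}{2\lambda T_0}\,\mathcal I(\nu).$$

Combining the two bounds,

$$\mathbb E_\nu\|e\|^2\le\frac6m+\frac{e^{4/T_0}}{2\lambda}\,\mathcal I(\nu).$$

Apply this to the distributions $\nu_s$ of Theorem 4. Since $0\le\|e\|^2\le4$, replacing $\nu_s$ by $\mu_s$ costs at most $4\,\mathrm{TV}(\mu_s,\nu_s)$. Averaging in time and using Cauchy–Schwarz,

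$$\frac1t\int_0^t\mathbb E_{\mu_s}\|e\|^2ds\le\frac6m+\frac{Ae^{4/T_0}}{\lambda^2t}+4\sqrt{\frac A{2\lambda t}}.$$

This proves the claim for $t\ge1$. For $t<1$, it follows from $\|e\|^2\le4$. ∎
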